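# The Cost of Many Classes in Finding the Most Interesting Patterns by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery asks for the $n$ hypotheses, out of $N$, whose class distributions are most unusual. We study how many independently drawn records this takes when the target has $c$ classes, in the worst case over hypothesis spaces and databases. Let $\delta\le 1/10$ be the error probability and $L=\log(N/\delta)$. Consider the utilities $g^a\sum_y|p_y-q_y|$ with $1/2\le a\le2$, where $g$ is the generality of a subgroup, $p$ its class distribution and $q$ the default distribution. For accuracies $\varepsilon$ below an absolute constant and known $q$, the optimal sample size is
$$\frac{kc}{(1+c/L)^{1/k}-1}\qquad\text{with } k=\Theta(1/\varepsilon).$$
For unknown $q$ it is $\Theta\big(c/(\varepsilon^2\log(1+c/L))\big)$. At fixed $\varepsilon$ and $L$, knowing $q$ therefore saves a power of $c$. For every utility that depends continuously on the distribution of class-wise coverage, we also find the exact exponent. With known $q$, large $c$, and a fixed nontrivial accuracy outside a sequence of thresholds, the optimal size is $\Theta(L+c^{1-1/k}L^{1/k})$ for an integer $k$ given by a moment problem. The lower bounds hold for every $1\le n<N$ and for the expected sample size of every sequential algorithm.

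**Keywords:** Sampling, subgroup discovery, lower bounds, large alphabets.

## 1. Introduction

A discovery algorithm that reads only a sample of a database should come with a guarantee on the patterns it returns. Scheffer and Wrobel (2002) formalized this as the approximate $n$-best hypotheses problem. Their GSS algorithm is designed for any utility that has a confidence interval, and they proposed comparing utilities by the resulting sample bounds.

Each of their three families of subgroup utilities has a version for $c$ classes. The bounds they state do not involve $c$, because the utility is divided by $c$. The divided utility never exceeds $2/c$, so a meaningful accuracy must shrink with $c$ as well. Without the division, their Theorem 7 gives $18c^2\varepsilon^{-2}\log(8N/\delta)$ records. When the target is a product or a diagnosis, $c$ can be the largest parameter of the problem.

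Later work reduces this bound. Standard concentration of the empirical distribution gives $O((c+L)/\varepsilon^2)$ records for the same utility. Valiant and Valiant (2011) and Jiao et al. (2018) showed that an $L_1$ distance on $c$ letters takes $\Theta(c/(\varepsilon^2\log c))$ samples, at constant confidence and for $\varepsilon$ not too small. This holds whether or not one of the two distributions is known. One might therefore expect $c/\log c$ to be the limit, and the default probabilities to be of little help.

We show that known default probabilities, as assumed by Scheffer and Wrobel, bring the cost down to $c^{1-\Theta(\varepsilon)}$ for fixed small $\varepsilon$ and fixed $L$. The exponent changes in jumps. For their linear utility, with $c$ large and at least $L$, the cost is $\Theta(\sqrt{cL})$ at each fixed $\varepsilon\in(1/8,1/2)$. It is $\Theta(c^{3/4}L^{1/4})$ at each fixed $\varepsilon$ slightly below $1/8$. For unknown default probabilities and small $\varepsilon$, we prove that the polynomial saving is impossible, with bounds that match in all parameters. This also determines the sample size for estimating the $L_1$ distance between two unknown distributions at high confidence.

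Section 2 defines the problem, and Section 3 states the algorithm and the main theorems. Section 4 constructs the estimators, and Section 5 proves the lower bounds. Section 6 relates the results and techniques to earlier work.

## 2. Multi-Class $n$-Best Hypotheses Problems

We identify a database with the distribution of a random record $(x,y)$, and allow any finitely supported distribution. The class $y$ lies in $\{1,\dots,c\}$, $c\ge2$, and has *default probability* $q_y$. Classes with $q_y=0$ are ignored. A hypothesis $h$ is a set of instances $x$. It covers the fraction $\theta_y=\Pr[x\in h\mid y]$ of class $y$. Its generality is $g=\sum_yq_y\theta_y$, and its class distribution is $p_y=q_y\theta_y/g$. We write $\langle\theta\rangle$ for the point mass at $\theta$.

**Definition 1 (Profile)** *The* profile *of $h$ is the probability measure $\pi_h=\sum_yq_y\langle\theta_y\rangle$ on $[0,1]$. A* profile utility *is a function $f(h)=F(\pi_h)$, where $F$ is continuous under weak convergence on the probability measures on $[0,1]$.*

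Our main examples are
$$f_a(h)=g^a\sum_y|p_y-q_y|=g^{a-1}U,\qquad U=\int|\theta-g|\,d\pi_h,\qquad \tfrac12\le a\le2. \tag{1}$$
Since $U\le2g(1-g)$, they are continuous with value $0$ at $g=0$. For $a=1,2,\frac12$ they are $c$ times the multi-class utilities in Theorems 6, 8 and 10 of Scheffer and Wrobel (2002).

**Definition 2 (Sample complexity)** *Let $|H|=N$, $1\le n<N$, $\varepsilon>0$ and $0<\delta\le1/10$. A set $G\subseteq H$ of size $n$ is* correct *if $f(h')\le f(h)+\varepsilon$ for all $h\in G$ and $h'\in H\setminus G$. An algorithm draws independent records (at least one), may randomize, and decides when to stop. On every database it must return a correct set with probability at least $1-\delta$. Its cost is the supremum over databases of its expected number of records. We write $m_{\rm kn}$ for the optimal cost, in the worst case over $H$, when $q$ is given, and $m_{\rm un}$ when only $c$ is given.*

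Clearly $m_{\rm kn}\le m_{\rm un}$. A class that appears $k$ times in the sample is informative only about the first $k$ moments of the profile. The next definition measures what these moments leave open.

**Definition 3 (Moment gaps)** *For $k\ge0$, $\Delta_k$ is the maximum of $F(\pi)-F(\pi')$ over probability measures $\pi,\pi'$ on $[0,1]$ whose moments of orders $0,\dots,k$ agree.*

By compactness the maximum is attained. Since the moments determine a measure on $[0,1]$, compactness also shows that $\Delta_k$ decreases to $0$.

Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Put
$$L=\log\frac N\delta,\qquad s=1+\frac cL,\qquad c^*=\frac c{\log s},\qquad \Phi(k)=\frac{kc}{s^{1/k}-1}\quad(k>0).$$
For $k\ge1$ we have $(\log s)/k\le s^{1/k}-1\le(s-1)/k$, and hence $k^2L\le\Phi(k)\le k^2c^*$. Moreover, for $k\ge 1$,
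$$\Phi(k)\asymp k^2c^*\ \text{ if }\log s\le6k,\qquad \Phi(k)\asymp kc\,(L/c)^{1/k}\ \text{ if }\log s\ge k. \tag{2}$$
Since $\Phi(k)/k$ is increasing, a constant factor in front of $\Phi$ can be absorbed into its argument.

## 3. The Sampling Algorithm and Its Optimality

The algorithm in Table 1 retains the confidence interval approach of GSS. It differs in the estimate, which is not the empirical utility. If all estimates are within $\varepsilon/2$ of the true values, its output is correct.

**Table 1:** Sampling algorithm for many classes

---

**Input:** $H$, $n$, $\varepsilon$, $\delta$, $c$, and possibly $q$. **Output:** $n$ hypotheses.

1. **Draw** the samples specified in Section 4.1 (any profile utility) or Section 4.3 (the utilities $f_a$).
2. **For** each $h\in H$, compute the estimate $\hat f(h)$ of that section, using the same samples for all $h$.
3. **Output** the $n$ hypotheses with the largest estimates.

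---

The following theorems hold for all $N$, $n$ and $\delta$ allowed by Definition 2.

**Theorem 4 (Known default probabilities)** *There is an absolute constant $B$ such that, for $f_a$ with $1/2\le a\le2$, all $c\ge2$ and all $\varepsilon\le1/B$,*
$$\Phi\Big(\frac1{B\varepsilon}\Big)\le m_{\rm kn}\le\Phi\Big(\frac B\varepsilon\Big).$$

**Theorem 5 (Unknown default probabilities)** *Under the same assumptions,*
$$m_{\rm un}\asymp\frac{c}{\varepsilon^2\log(1+c/L)}.$$

By Equation 2, the two costs agree up to constants when $\varepsilon=O(1/\log s)$. For larger $\varepsilon$, the constant $B$ enters the exponent of $c$. The third theorem removes this uncertainty at fixed accuracy.

**Theorem 6 (Exact exponent)** *Let $F$ be a profile utility, $k\ge1$, and $\Delta_k<\varepsilon<\Delta_{k-1}$. There are $B'$ and $c_0$, depending only on $F$ and $\varepsilon$, such that for $c\ge c_0$,*
$$\frac1{B'}\big(L+c^{1-1/k}L^{1/k}\big)\le m_{\rm kn}\le B'\big(L+c^{1-1/k}L^{1/k}\big).$$
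*The upper bound requires only $\varepsilon>\Delta_k$ and $c\ge2$, with $B'$ then depending on $k$ as well.*

## 4. Instantiations

A *Poisson sample of size $m$* consists of a Poisson number of records with mean $m$. Its parts that belong to different classes are independent. All such samples below have $m\ge L$, so they exceed $8m$ records with probability at most $e^{-2L}$. Our failure bounds leave room for this event. The upper bounds can therefore also be met with a fixed number of records.

### 4.1 Polynomials of the Coverage

When $q$ is known, we can *split at level $d$*. We divide class $y$ into $\lceil dq_y\rceil$ equally likely subclasses by attaching a random label to each record. This preserves all profiles and leaves at most $c+d$ classes, each of probability at most $1/d$.

**Lemma 7** *Let $q$ be known, with all $q_y\le1/d$. Let $k\ge1$, $\ell>0$ and $\ell/d\le w\le2^{-k}$. For each class, let $P_y$ be a polynomial of degree at most $k_y\in\{0,\dots,k\}$ whose coefficients have absolute sum at most $A$. Suppose that $mq_y\ge2k_yw^{1/k}$ for all $y$. Then a Poisson sample of size $m$ estimates $\sum_yq_yP_y(\theta_y)$ to within $5A\sqrt{\ell/(wd)}$, with probability at least $1-2e^{-2\ell}$.*

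**Proof.** Let $T_y$ be the number of records of class $y$, and put $\rho=2w^{1/k}\le1$. The count $T_y$ dominates a sum of $k_y$ independent Poisson variables of mean $\rho$. Hence
$$w_y:=\Pr[T_y\ge k_y]\ge(1-e^{-\rho})^{k_y}\ge(\rho/2)^k=w.$$
Let $\chi_{y,i}$ indicate that the $i$th record of class $y$ lies in $h$. Writing $P_y(\theta)=\sum_ja_{y,j}\theta^j$, define
$$Z_y=\frac{\mathbf 1[T_y\ge k_y]}{w_y}\sum_ja_{y,j}\,\chi_{y,1}\cdots\chi_{y,j}.$$
The $Z_y$ are independent with means $P_y(\theta_y)$. They satisfy $|q_yZ_y|\le A/(wd)$ and $\sum_yq_y^2\,\mathbb EZ_y^2\le A^2/(wd)$. By Bernstein's inequality, with the stated probability $\sum_yq_yZ_y$ is within $2A\sqrt{\ell/(wd)}+\frac83A\ell/(wd)$ of its mean. Finally, $\ell\le wd$. ∎

**Proof of the upper bound in Theorem 6.** Since $\varepsilon>\Delta_k$, compactness gives $\tau\in(0,1)$ with the following property. If the first $k$ moments of two measures differ by at most $2\tau$, their utilities differ by at most $\varepsilon$.

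Put $\ell=kL$, $d=\max\{c,\,100\cdot2^k\ell/\tau^2\}$ and $w=100\ell/(\tau^2d)$, and split at level $d$. The classes with $q_y<\tau/(4d)$ have total probability at most $\tau/2$. For them take $P_y=0$ and $k_y=0$. For the others take $P_y=\theta^j$ and $k_y=k$. Lemma 7 applies with
$$m=8kdw^{1/k}/\tau=O\big(L+c^{1-1/k}L^{1/k}\big)$$
and gives the $j$th moment of $\pi_h$ to within $\tau$. This holds for all $j\le k$ and all $h$, except with probability $2kNe^{-2kL}\le\delta/10$.

Consider the values of $F$ on the measures whose first $k$ moments are within $\tau$ of these estimates. This set of values contains $f(h)$ and has diameter at most $\varepsilon$. Let $\hat f(h)$ be the midpoint of its range. ∎

### 4.2 Distances Between Poisson Means

The second estimator does not use $q$. It converts counts into Gaussian observations and then removes the noise at low frequencies.

**Lemma 8** *Let $L\ge1$. Let $I_y,I'_y$ $(1\le y\le c)$ be independent Poisson variables with unknown means $\mu_y,\mu'_y$, and put $S=\sum_y(\mu_y+\mu'_y)$. There is a randomized estimator of $\sum_y|\mu_y-\mu'_y|$ whose error is at most $C(\sqrt{Sc^*}+c^*)$ with probability at least $1-e^{-2L}$.*

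**Proof.** On $\mathbb R^2\times\mathbb R^2$ let $\psi(z',z'')=\big||z'|^2-|z''|^2\big|$, and put $z_y=(\sqrt{\mu_y},0,\sqrt{\mu'_y},0)$. We must estimate $\sum_y\psi(z_y)$.

Let $\xi_y$ be independent centered Gaussian vectors in $\mathbb R^4$ with covariance $\frac12\mathrm{Id}$. Given the counts, draw independent Gamma variables of unit scale and shapes $I_y+1$ and $I'_y+1$. By the Poisson mixture representation of the noncentral $\chi^2$ distribution, they are distributed as the squared norms of the two halves of $z_y+\xi_y$. We can thus simulate $\Psi(z_y+\xi_y)$ for any $\Psi$ that is invariant under separate rotations of the two halves.

Fix a real radial Schwartz function $\kappa$ with integral $1$ whose Fourier transform $\hat\kappa$ is supported in the unit ball. For $\Omega\ge1$, let $\kappa_\Omega(z)=\Omega^4\kappa(\Omega z)$, and let $\tilde\kappa$ have transform $\hat\kappa(\omega/\Omega)e^{|\omega|^2/4}$. This transform is supported in $|\omega|\le\Omega$, and its derivatives up to order six are bounded by $e^{C\Omega^2}$. Hence $(1+|z|^2)^3|\tilde\kappa(z)|\le e^{C\Omega^2}$, and for an absolute constant $C_1$,
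$$\int(1+|z|)\,|\tilde\kappa(z)|\,dz\le A:=e^{C_1\Omega^2}.$$
The convolution $\Psi=\psi*\tilde\kappa$ has the required invariance. Our estimator is $Z=\sum_y\Psi(z_y+\xi_y)$.

We first bound its bias. The characteristic function of $\xi_y$ is $e^{-|\omega|^2/4}$, so $\mathbb E\Psi(z+\xi_y)=(\psi*\kappa_\Omega)(z)$. We also have $|\psi(z-x)-\psi(z)|\le2|z||x|+|x|^2$. With the Cauchy–Schwarz inequality this gives
$$\Big|\mathbb EZ-\sum_y\psi(z_y)\Big|\le C\sum_y\Big(\frac{|z_y|}\Omega+\frac1{\Omega^2}\Big)\le C\Big(\frac{\sqrt{Sc}}\Omega+\frac c{\Omega^2}\Big). \tag{3}$$

Next we bound its fluctuation. From $|\nabla\psi(z)|\le2|z|$ almost everywhere we get $|\nabla\Psi(z)|\le2A(|z|+1)$. As a function of $\xi=(\xi_y)_y$, the estimator therefore satisfies $|\nabla Z|\le2A(\sqrt S+|\xi|+\sqrt c)$. The Gaussian moment inequality (Pisier, 1986) states that $\|Z-\mathbb EZ\|_r\le C\sqrt r\,\big\||\nabla Z|\big\|_r$ for $r\ge2$. Take $r=2L$ and use $\big\||\xi|\big\|_r\le C(\sqrt c+\sqrt r)$. By Markov's inequality, with probability at least $1-e^{-2L}$,
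$$|Z-\mathbb EZ|\le CA\big(\sqrt{LS}+L\sqrt s\big). \tag{4}$$

Choose $\Omega^2=\max\{1,(\log s)/(4C_1)\}$. Then $c/\Omega^2\le Cc^*$ and $A\le Cs^{1/4}$. Also $Ls^{3/4}\le CL(s-1)/\log s=Cc^*$. So the bounds in Equations 3 and 4 are both at most $C(\sqrt{Sc^*}+c^*)$. ∎

### 4.3 The Functions $f_a$

**Proof of the upper bounds in Theorems 4 and 5.** Let $k\ge1$ be an integer. We estimate every $f_a(h)$ to within $C/k$, using $O(k^2c^*)$ records in general and $O(\Phi(k))$ records if $q$ is known. Taking $k=\lceil2C/\varepsilon\rceil$ then proves both bounds.

*The generality.* Let $\gamma$ be the relative frequency of $h$ among $\lceil k^2L\rceil$ records. Put $\bar g=\max\{g,\gamma\}$ and $\eta=\sqrt{\bar g}/k+1/k^2$. Bernstein's inequality gives $|\gamma-g|\le C\eta$, except with probability $2e^{-2L}$.

Condition on $\gamma$, and let $V=\sum_yq_y|\theta_y-\gamma|$. Then $|V-U|\le|\gamma-g|$. We estimate $V$ to within $C\eta$ from fresh records, in one of two ways.

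*First method.* Draw two Poisson samples of size $m=k^2c^*$. Let $I_y$ count the records of class $y$ in the first sample that lie in $h$. Let $I'_y$ count the records of class $y$ in the second, each retained with probability $\gamma$. Then $\sum_y|\mu_y-\mu'_y|=mV$ and $S\le2m\bar g$, so Lemma 8 gives $V$ to within $C\eta$. By Equation 2, $m=O(\Phi(k))$ if $c/L<400^k$.

*Second method.* Suppose that $q$ is known and $c/L\ge400^k$. Split at level $c$ and put $k_y=\lfloor kcq_y\rfloor$. We have
$$V=g+\gamma-2W,\qquad W=\sum_yq_y\min\{\theta_y,\gamma\}.$$

Jackson's theorem approximates a $\Lambda$-Lipschitz function on $[-1,1]$ to within $C\Lambda/(j+1)$ by a polynomial of degree at most $j$ (DeVore and Lorentz, 1993). Apply it with $j=2k_y$ to $\min\{z^2,\gamma\}$, which is $2\sqrt\gamma$-Lipschitz. Take the even part and substitute $\theta=z^2$. This gives a polynomial $P_y$ of degree at most $k_y$ such that, on $[0,1]$,
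$$|P_y(\theta)-\min\{\theta,\gamma\}|\le\frac{C\sqrt\gamma}{k_y+1}\le\frac{C\sqrt\gamma}{kcq_y}. \tag{5}$$
There are at most $2c$ classes, so $\sum_yq_yP_y(\theta_y)$ is within $C\sqrt\gamma/k$ of $W$.

Since $|P_y|\le C\sqrt\gamma$ on $[0,1]$, its coefficients in the shifted Chebyshev basis are at most $C\sqrt\gamma$ in absolute value. By the three-term recurrence, the monomial coefficients of the $j$th basis polynomial have absolute sum at most $7^j$. Lemma 7 thus applies with
$$A=C7^k\sqrt\gamma,\quad d=c,\quad\ell=L,\quad w=200^kL/c,\quad m=400kc(L/c)^{1/k}.$$
Its error is at most $C2^{-k}\sqrt\gamma$, and $m=O(\Phi(k))$ by Equation 2. With the resulting estimate $\hat W$, the number $2\gamma-2\hat W$ is within $C\eta$ of $V$.

*The utility.* Clip the estimate of $V$ to $[0,2\gamma]$ and call it $\hat U$. Since $0\le U\le2g$, we have $|\hat U-U|\le C\eta$. Put $\hat f=\gamma^{a-1}\hat U$, with $\hat f=0$ if $\gamma=0$.

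If $\bar g\le1/k^2$, then $\hat f$ and $f_a$ both lie in $[0,2/k]$. Otherwise $\eta\le2\sqrt{\bar g}/k$. Let $z=\min\{g,\gamma\}/\bar g$. Since $|z-z^a|\le1-z$ for $1/2\le a\le2$,
$$|\hat f-f_a|\le\bar g^{a-1}|\hat U-U|+2\bar g^a|z-z^a|\le C\bar g^{a-1}\eta\le C/k.$$
The total failure probability over all hypotheses is at most $4Ne^{-2L}\le\delta/5$. ∎

### 4.4 Exponents of Particular Functions

**Theorem 9** *For the linear utility $f_1=U$, we have $\Delta_1=1/2$, $\Delta_2=\Delta_3=1/8$ and $\Delta_4<1/8$.*

**Proof.** We have $0\le U\le1/2$. The two ends are attained by $\langle\frac12\rangle$ and $\frac12\langle0\rangle+\frac12\langle1\rangle$, which have equal means. So $\Delta_1=1/2$.

Let $v$ be the variance of a measure. Then $U\le\sqrt v$, with equality only if $|\theta-g|$ is constant. Integrating $(\theta-g)^2\le(1-g)(\theta-g)_++g(g-\theta)_+$ gives $U\ge2v$, with equality only for measures on $\{0,g,1\}$. Hence $\Delta_2\le\max_v(\sqrt v-2v)=1/8$, where the maximum is attained only at $v=1/16$. The measures
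$$\tfrac12\langle\tfrac14\rangle+\tfrac12\langle\tfrac34\rangle\qquad\text{and}\qquad\tfrac18\langle0\rangle+\tfrac34\langle\tfrac12\rangle+\tfrac18\langle1\rangle$$
attain this gap and share three moments.

In any pair that attains the gap with two equal moments, the third central moments are $0$ and $v(1-2g)$. If these agree, then $g=1/2$, and the fourth central moments are $1/256$ and $1/64$. Thus $\Delta_4<1/8$. ∎

Theorems 6 and 9 give the jump from $\sqrt{cL}$ to $c^{3/4}L^{1/4}$ described in the introduction. The exponent $2/3$ is skipped.

The twoing criterion of Breiman et al. (1984) is $U^2/(4g(1-g))$. It is at most $g(1-g)$, so it is a profile utility. For $c=2$ it equals $\frac g{1-g}(p_1-q_1)^2$, the function for which Theorem 12 of Scheffer and Wrobel (2002) rules out sampling. The upper bound in Theorem 6 shows that this claim fails when $q$ is the class distribution of the database. Their argument lets $g$ approach $1$ with $p_1-q_1$ fixed, whereas $|p_1-q_1|\le1-g$.

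## 5. Negative Results

All lower bounds use $N$ binary attributes and the tests $h_i=\{x:x_i=1\}$.

### 5.1 Hiding One Hypothesis

Fix $\lambda>0$, a level $f_0$, and a distribution of weights $(u_1,\dots,u_c)\in[1,\infty)^c$. A *type* is a conditional distribution of a coverage vector $\theta\in[0,1]^c$ given the weights. It is *plain* if it does not depend on the weights.

Assigning a type to each hypothesis defines a random database. Draw the weights and put $q_y=u_y/\sum_{y'}u_{y'}$. Then draw the $N$ coverage vectors independently given the weights. Within each class, make the attributes independent with these coverages.

A type is *low* if its utility is at most $f_0$ with probability at least $1-\delta/(10N)$. It is *high* if its utility exceeds $f_0+\varepsilon$ with that probability.

The *trace* of a hypothesis consists of counts $T_y$, independent and Poisson with means $\lambda u_y$ given the weights, and of $T_y$ independent bits of mean $\theta_y$ for each class. The weights and $\theta$ are not observed. Two types are *close* if both Kullback–Leibler divergences between their trace distributions are below $L/20$.

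**Lemma 10** *Suppose that some plain low type is close to a high type, and that some plain high type is close to a low type. Then $m_{\rm un}\ge\lambda c/80$. If the weights are deterministic, then $m_{\rm kn}\ge\lambda c/80$.*

**Proof.** Suppose that an algorithm has cost below $\lambda c/80$. Then $\lambda c>80$. Run it on a Poisson sample of size $\lambda\sum_yu_y$, and say that it *finishes* if it stops without requesting more records. By Chebyshev's inequality, the sample has fewer than $\lambda c/2$ records with probability at most $1/20$. By Markov's inequality, the algorithm requests more than $\lambda c/2$ with probability at most $1/40$. So it finishes with probability at least $0.9$.

We define a base assignment of types and $M$ alternatives.

- If $n\le N/2$, the base has $n-1$ plain high hypotheses and $M=N-n+1$ plain low ones. Alternative $i$ gives the $i$th low hypothesis the close high type.
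- If $n>N/2$, the base has $M=n+1$ plain high hypotheses, and the rest are plain low. Alternative $i$ gives the $i$th high hypothesis the close low type.

In both cases $M\ge\max\{2,N/2\}$. Let $G_i$ be the set of the $n$ high hypotheses in alternative $i$. These sets are distinct. Under alternative $i$, the set $G_i$ is the only correct answer with probability at least $1-\delta/10$.

The unchanged hypotheses are plain. Given the counts, their bits and the order of the classes are therefore independent of the bits of the changed hypothesis, and have the same law under both assignments. Hence the divergences between the two laws of the whole sample equal those between the two traces. Let $D<L/20$ be the larger one. By data processing, an event with probability $P$ under one law and $P'$ under the other satisfies $D\ge P\log(1/P')-\log2$.

For some $i\in\{1,2\}$, the algorithm finishes with an answer other than $G_i$ with probability at least $0.45$ under the base. Under alternative $i$, this has probability at most $1.1\delta$. Thus
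$$D\ge0.45\log\frac1{1.1\delta}-\log2\ge0.1\log\frac1\delta\ge0.23. \tag{6}$$
For some $i\le M$, it finishes with $G_i$ with probability at most $2/N$ under the base. Under alternative $i$, this has probability at least $0.9-1.1\delta\ge3/4$. Thus $D\ge\frac34\log(N/2)-\log2$. Together with $D\ge0.23$, this gives $\log N\le9D$. By Equation 6, $L\le19D$, a contradiction. ∎

As a first application, take unit weights and two fixed vectors in $[\zeta,1-\zeta]^c$. Suppose that their utilities differ by more than $\varepsilon$ and their coordinates by at most $v$. Both divergences are then at most $2\lambda cv^2/\zeta$, so
$$m_{\rm kn}\ge\zeta L/(Cv^2). \tag{7}$$
For $f_a$ and $\varepsilon\le1/16$, start from the constant vector $1/2$. Raise $\lfloor c/2\rfloor$ coordinates by $4\varepsilon$ and lower as many by $4\varepsilon$. The utility rises from $0$ to at least $4\varepsilon/3$. Hence
$$m_{\rm kn}\ge L/(C\varepsilon^2). \tag{8}$$

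To obtain a dependence on $c$, we draw the coverages at random. For a signed measure $\sigma$, write $\|\sigma\|$ for its total variation norm and $\sigma_j=\int(2\theta-1)^jd\sigma$. Put $\mathrm{poi}(z,t)=e^{-z}z^t/t!$.

**Lemma 11** *Let the weights be independent copies of a finitely valued variable $u$, and let $|b(u)|\le1$. Suppose that $\pi$ and all $\pi+b(u)\sigma$ are probability measures on $[0,1]$ with mass at least $\alpha>0$ at $1/2$. Consider the two types that draw the $\theta_y$ independently, from $\pi$ and from $\pi+b(u_y)\sigma$ respectively. Both divergences between their traces are at most*
$$\frac c\alpha\sum_{t\ge0}\big|\mathbb E[b(u)\,\mathrm{poi}(\lambda u,t)]\big|\sum_{j=0}^t\binom tj\sigma_j^2. \tag{9}$$

**Proof.** The classes are independent, and $T_y$ has the same law under both types. Given $T_y=t$, the coverage has law $\pi$ or $\pi+b_t\sigma$, where $b_t=\mathbb E[b(u_y)\mid T_y=t]$.

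Write the bits as $\chi\in\{-1,1\}^t$. Their density with respect to the uniform distribution is the integral of $\prod_i(1+(2\theta-1)\chi_i)$ over $\theta$. Both densities are at least $\alpha$. They differ by $b_t\sum_{Y\subseteq\{1,\dots,t\}}\sigma_{|Y|}\prod_{i\in Y}\chi_i$.

By Parseval's identity, both $\chi^2$ divergences are at most $\alpha^{-1}b_t^2\sum_j\binom tj\sigma_j^2$. They dominate the Kullback–Leibler divergences. Now average over $t$, using $\Pr[T_y=t]\,b_t^2\le|\mathbb E[b(u)\,\mathrm{poi}(\lambda u,t)]|$, and sum over the classes. ∎

### 5.2 Known Default Probabilities

Take $u=b=1$ and $c\ge L$, so that both types in Lemma 11 are plain. Suppose that $\|\sigma\|\le2$, that $\sigma$ is supported on $|2\theta-1|\le v$, and that $\sigma_j=0$ for $j<r$. If $e\lambda v^2\le r$, the bound in Equation 9 is at most
$$\frac{4c}\alpha\sum_{j\ge r}\frac{(\lambda v^2)^j}{j!}\le\frac{8c}\alpha\Big(\frac{e\lambda v^2}r\Big)^r.$$
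For $\lambda=\frac r{ev^2}\big(\frac{\alpha L}{200c}\big)^{1/r}$ the right side is $L/25$. If one type is low and the other high, Lemma 10 therefore gives
$$m_{\rm kn}\ge\frac{\alpha\,rc}{Cv^2}\Big(\frac Lc\Big)^{1/r}. \tag{10}$$

**Proof of the lower bound in Theorem 6.** Choose $\pi_0,\pi_1$ with equal moments up to order $k-1$ and $F(\pi_1)-F(\pi_0)>\varepsilon$. Mixing both with a small mass $\alpha$ at $1/2$ preserves these properties.

By continuity there are $f_0$ and $\tau>0$ with the following property. A measure whose distribution function is uniformly within $\tau$ of that of $\pi_0$ has utility at most $f_0$. One within $\tau$ of $\pi_1$ has utility above $f_0+\varepsilon$.

The empirical distribution function of $c$ independent draws deviates by more than $\tau$ with probability at most $2e^{-2c\tau^2}$ (Massart, 1990). For $c\ge CL/\tau^2$, independent draws from $\pi_0$ and from $\pi_1$ thus form a low and a high type. Equation 10 with $\sigma=\pi_1-\pi_0$, $r=k$ and $v=1$ proves the claim in this range.

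For $c<CL/\tau^2$ we need only a bound of order $L$. There are $\zeta>0$ and $c_0$ such that, for all $c\ge c_0$, two vectors in $[\zeta,1-\zeta]^c$ have profiles close enough to $\pi_0$ and $\pi_1$ to keep the utility gap above $\varepsilon$. Equation 7 applies with $v=1$. ∎

For the functions $f_a$ we need a construction with absolute constants. No polynomial of degree below $r$ approximates $|z|$ on $[-1,1]$ to within less than $1/(Cr)$ (Bernstein, 1914). By duality, some signed measure of norm $1$ annihilates these polynomials and integrates $|z|$ to at least $1/(Cr)$. Symmetrize it, divide it by four, and substitute $\theta=(1+vz)/2$, where $0<v\le1$. The resulting $\sigma$ is symmetric about $1/2$, is supported on $|2\theta-1|\le v$, and satisfies
$$\|\sigma\|\le\tfrac14,\qquad\sigma_j=0\ \ (0\le j<r),\qquad J:=\int|\theta-\tfrac12|\,d\sigma\ge\frac v{Cr}. \tag{11}$$

Put $\pi=2|\sigma|+(1-2\|\sigma\|)\langle\frac12\rangle$. For $|\varphi|\le2$, the measure $\pi+\varphi\sigma$ is a probability measure with mean $1/2$ and mass at least $1/2$ at $1/2$. For a function $\varphi$ of the weight, *type $\varphi$* draws the $\theta_y$ independently from $\pi+\varphi(u_y)\sigma$.

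**Lemma 12** *There is an absolute constant $C_2$ with the following property. Let the weights be independent copies of $u\in[1,R]$, let $|b(u)|\le1$, and suppose that $\beta:=\mathbb E[ub(u)]/\mathbb Eu\ge1/3$. If $v/r\ge C_2\varepsilon$ and $c\ge C_2R^2r^2L$, then, for $f_a$ and a suitable $f_0$, the types $0$ and $\beta-b$ are low and the types $\beta$ and $b$ are high.*

**Proof.** Put $J_0=\int|\theta-\frac12|\,d\pi$ and $\bar\varphi=\mathbb E[u\varphi(u)]/\mathbb Eu$. Then $\bar\varphi=0$ for the first two types and $\bar\varphi=\beta$ for the other two. The variables
$$u_y(\theta_y-\tfrac12)\qquad\text{and}\qquad u_y\big(|\theta_y-\tfrac12|-J_0-\bar\varphi J\big)$$
are centered, independent across classes, and bounded by $Rv$. By Hoeffding's inequality, with probability at least $1-\delta/(10N)$, both have averages of absolute value at most $\eta=CRv\sqrt{L/c}\le Cv/(r\sqrt{C_2})$.

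Since $\sum_yu_y\ge c$, this gives $|g-\frac12|\le\eta$ and $|U-J_0-\bar\varphi J|\le2\eta$. For large $C_2$, Equations 1 and 11 show that $f_a$ is within $J/24$ of $2^{1-a}(J_0+\bar\varphi J)$, and that $\varepsilon<J/12$. The two centers are at least $J/6$ apart. Take $f_0=2^{1-a}J_0+J/24$. ∎

**Proof of the lower bound in Theorem 4.** Let $k=\lfloor1/(C_2\varepsilon)\rfloor$, which is at least $2$ for large $B$. Let $C_3$ be a sufficiently large absolute constant. If $s\le C_3$, then $c^*\le CL$, and Equation 8 gives $m_{\rm kn}\ge k^2c^*/C\ge\Phi(k)/C$.

Otherwise put $K=\lfloor\log s\rfloor$, $r=\min\{k,K\}$ and $v=r/k$. Lemma 12 applies with $u=b=R=1$, because $c/L=s-1\ge C_2K^2$. Equation 10 gives
$$m_{\rm kn}\ge\frac{k^2c}{Cr}\Big(\frac Lc\Big)^{1/r}.$$
If $k<K$, this is at least $\Phi(k)/C$ by Equation 2. If $k\ge K$, then $(L/c)^{1/r}\ge e^{-2}$, and it is at least $k^2c^*/C\ge\Phi(k)/C$. ∎

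### 5.3 Unknown Default Probabilities

The estimator of Lemma 7 relies on classes that happen to be drawn unusually often. Without $q$, these can be confused with a few truly frequent classes. The next lemma makes the two contributions cancel almost exactly at every count of $k$ or more. Its proof is in Appendix A.

**Lemma 13** *For integers $2\le k\le K$ there are $\lambda\ge k^2/(CK)$, a finitely valued variable $u\in[1,CK^2]$, and signs $b(u)\in\{-1,1\}$ such that $\mathbb E[ub(u)]\ge\frac13\mathbb Eu$ and*
$$\sum_{t\ge k}2^t\big|\mathbb E[b(u)\,\mathrm{poi}(\lambda u,t)]\big|\le10^{-K}.$$

**Proof of the lower bound in Theorem 5.** Keep $k$ and $K$ from the preceding proof. It already gives $m_{\rm un}\ge m_{\rm kn}\ge k^2c^*/C$ if $s\le C_3$ or $k\ge K$.

In the remaining case, take $\lambda,u,b$ from Lemma 13, and take $\sigma$ from Equation 11 with $r=k$ and $v=1$. For large $C_3$ we have $c/L\ge CK^6$, so Lemma 12 applies.

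Compare the plain low type $0$ with the high type $b$, and the plain high type $\beta$ with the low type $\beta-b$. Lemma 11 covers both pairs, the second with $\pi+\beta\sigma$ and $-b$ in place of $\pi$ and $b$. The inner sum in Equation 9 vanishes for $t<k$ and is at most $2^t/16$ otherwise. All the divergences are therefore at most
$$c\,10^{-K}\le10c/s^2\le10L/s<L/20.$$
Lemma 10 gives $m_{\rm un}\ge\lambda c/80\ge k^2c^*/C$. ∎

**Corollary 14** *Let $c\ge4$, $\varepsilon\le1/B$ and $\delta\le1/20$. Estimating the $L_1$ distance between two unknown distributions on $c$ letters, to within $\varepsilon$ with probability $1-\delta$, takes*
$$\Theta\left(\frac c{\varepsilon^2\log\big(1+c/\log(1/\delta)\big)}\right)$$
*samples, with absolute constants.*

**Proof.** The upper bound is Lemma 8 with $L=\log(1/\delta)$ and Poisson samples of size $Cc^*/\varepsilon^2$.

For the lower bound, take $\lfloor c/2\rfloor$ classes. The number $2f_1(h)$ is the $L_1$ distance between the law of $(\mathbf 1[x\in h],y)$ and the product of its marginals. Two records yield one sample of that product. An estimator thus solves the problem with $N=2$ and error probability $2\delta$, and Theorem 5 applies. ∎

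## 6. Discussion and Related Results

Riondato and Vandin (2020) improved on GSS for binary targets by bounding the pseudodimension of the pattern language. Their bounds exploit the structure of $H$, whereas ours concern the number of classes and the worst $H$ of a given size.

The closest statistical results are on $L_1$ estimation (Valiant and Valiant, 2011; Jiao et al., 2018). Their lower bound of order $c/\log c$ for a known reference distribution does not conflict with Theorem 4. A subgroup always satisfies $p_y\le q_y/g$, and the utility discounts subgroups with small $g$.

Hao and Orlitsky (2019) gave highly concentrated estimators for additive properties, whose confidence term has the form $(\varepsilon^{-2}\log(1/\delta))^{1+\beta}$ for a fixed $\beta>0$. Diakonikolas et al. (2021) found the optimal dependence on $\delta$ for closeness and independence testing. Corollary 14 shows that, for distance estimation, the costs of alphabet size and confidence do not simply add. At $\log(1/\delta)=c/\log c$, the cost exceeds $\varepsilon^{-2}(c/\log c+\log(1/\delta))$ by a factor of order $\log c/\log\log c$.

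A profile is a population of parameters in the sense of Tian et al. (2017) and Vinayak et al. (2019). They observe every coin $t$ times and obtain errors of order $1/t$ and $1/\sqrt{t\log c}$ in the respective ranges of $t$. These rates anticipate the two regimes of Equation 2. In our problem the counts are random, and most classes may never be seen. The exponent $1-1/k$ of $k$-fold collisions is familiar from Raskhodnikova et al. (2009) and Acharya et al. (2015).

Several of our tools are borrowed. Smooth approximation with unbiased estimation, and its dual of moment matching, go back to Lepski et al. (1999). They were developed further by Cai and Low (2011) and Wu and Yang (2016). Lemma 10 uses the change of measure that is standard in best-arm identification (Kaufmann et al., 2016). Lemma 13 rests on the smallness of incomplete polynomials near the origin (Lorentz, 1977). Concentration bounds for the two-class Gini criterion of Section 4.4 were studied by Rutkowski et al. (2013).

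Our results concern worst-case sample size. We have not optimized constants or running time, and Theorem 6 does not settle the threshold accuracies $\varepsilon=\Delta_k$. Within the range and precision of Theorems 4 to 6, confidence intervals and a union bound are optimal once the empirical utility is replaced by a better estimate. Sequential stopping may still help on favorable databases.

## Appendix A. Proof of Lemma 13

Put
$$z_+=\frac K{100},\qquad z_-=\frac{k^2}{2K^2}\,z_+,\qquad\lambda=e^{-5}z_-.$$
Let $z_0,\dots,z_K$ be the extremal points of the Chebyshev polynomial $\mathcal T_K$, mapped affinely to $[z_-,z_+]$. Lagrange interpolation gives numbers $\rho_i$ with $P(\lambda)=\sum_i\rho_iP(z_i)$ for all polynomials $P$ of degree at most $K$.

Since $\lambda$ lies outside the interval, the $\rho_i$ alternate in sign. Hence $\sum_i|\rho_i|$ is the absolute value at $\lambda$ of the mapped Chebyshev polynomial. Using $z_-\le z_+/2$ and $1+2k^2/K^2\le\cosh(2k/K)$, we obtain
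$$\sum_i|\rho_i|\le\mathcal T_K\Big(1+\frac{2z_-}{z_+-z_-}\Big)\le\mathcal T_K\Big(1+\frac{2k^2}{K^2}\Big)\le e^{2k}. \tag{12}$$

Define the signed measure
$$\nu=\langle\lambda\rangle-\sum_i\rho_i(\lambda/z_i)^k\langle z_i\rangle.$$
Interpolating $z^{j-k}$ shows that $\int z^jd\nu=0$ for $k\le j\le K$. By Equation 12 and $k\ge2$,
$$\sum_iz_i|\rho_i|(\lambda/z_i)^k\le\lambda e^{2k-5(k-1)}\le\lambda/2. \tag{13}$$

Let $\lambda u$ have the distribution $|\nu|/\|\nu\|$, and let $b(u)$ be the sign of $\nu$ at $\lambda u$. Then $1\le u\le z_+/\lambda\le CK^2$ and $\lambda\ge k^2/(CK)$. Equation 13 gives
$$\frac{\mathbb E[ub(u)]}{\mathbb Eu}=\frac{\int z\,d\nu}{\int z\,d|\nu|}\ge\frac{\lambda/2}{3\lambda/2}=\frac13.$$

Finally, expand $\mathrm{poi}(z,t)=\sum_{j\ge t}(-1)^{j-t}z^j/(t!\,(j-t)!)$. For $t\ge k$, the terms with $j\le K$ integrate to zero against $\nu$. Since $\lambda u\le z_+$,
$$\sum_{t\ge k}2^t\big|\mathbb E[b(u)\,\mathrm{poi}(\lambda u,t)]\big|\le\sum_{j>K}\frac{(3z_+)^j}{j!}\le\sum_{j>K}\Big(\frac{3e}{100}\Big)^j\le10^{-K}.$$
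∎
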